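\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Logistic entropy clustering with many classes:\\
low local minima recover separated clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Entropy clustering fits a softmax classifier to unlabelled data. It minimizes the entropy of the predictions, minus $\gamma$ times the entropy of the class proportions, plus a penalty on the weights. We study the local minima of this non-convex criterion for $K$ clusters of arbitrary proportions and shapes. Suppose that $\gamma>1$, that the weights are penalized at the scale of the noise, and that the classifier has sufficiently many classes. We prove that every local minimum which does no worse than the uniform classifier then recovers well-separated clusters, up to a small fraction of the points. For sub-Gaussian noise of scale $s$, the smallest and largest distances $\Delta$ and $D$ between the centres need only satisfy $\Delta^2\gg Ks^2+sD$, up to logarithms of the number of classes, in any dimension $d$. For bounded $D/\Delta$ and fixed accuracy, $K$ classes and $dK$ observations suffice up to powers of $\log K$, and a descent method started at zero succeeds in polynomial time. The order $s\sqrt K$ cannot be improved for this criterion: below it, for every tuning with $\gamma>1$, an anisotropic Gaussian noise creates a low second-order stationary point that ignores the clusters.

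\section{Introduction}

A discriminative clustering method fits a classifier to a sample $X_1,\dots,X_n$ of $\R^d$, and replaces the missing labels by a preference for confident and varied predictions. With $M$ classes, the logistic classification probabilities $p(x)=(p_1(x),\dots,p_M(x))$ are proportional to $\exp(\beta_j^tx+b_j)$, and one minimizes
\begin{equation}\label{eq:crit}
\frac1n\sum_{i=1}^n\Ent\big(p(X_i)\big)-\gamma\,\Ent\Big(\frac1n\sum_{i=1}^np(X_i)\Big)+\mathrm{pen}(\beta_1,\dots,\beta_M),
\end{equation}
where $\Ent$ is the Shannon entropy. The choice $\gamma=1$ maximizes the mutual information between a point and its class \cite{BHM,GKP}. In deep clustering it is common to take $\gamma>1$ \cite{Hu}, or more classes than there are clusters \cite{Ji}. Relations with $K$-means and support vector machines are discussed in \cite{Jabi,ZB}.

Genetay, Saumard and Coulaud \cite{GSC} began the statistical theory of these methods. They treat two classes and a symmetric mixture of two isotropic Gaussians, for which the class proportions are balanced automatically. They show that the minimizer of the entropy over a Euclidean ball is the Bayes classifier, and they give rates for a sparse estimator. Their guarantees concern global minimizers. They leave open the case of several clusters, which their introduction formulates, and the computation of the estimator. In practice, however, \eqref{eq:crit} is minimized by descent from small random weights, on many clusters, and its purpose is to avoid a model for the data. Does this procedure find the clusters?

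Model-based clustering gives reasons for doubt. From three clusters on, the Gaussian likelihood and the $K$-means cost have local optima that merge some clusters and split others, however large the separation \cite{Jin,QZC,CSXZ}. Balancing the classes helps. Mena \cite{Mena} excludes one family of bad stationary points for an entropic transport loss, and Luo and Mixon \cite{LM} show that balanced $K$-means has no spurious local minimum once its objective is averaged over the noise. Zhou, Xu, Fazel and Du \cite{ZXFD} prove that gradient EM with $M\gtrsim K\log K$ components learns the parameters of an isotropic Gaussian mixture. They start from random data points, so that every cluster contains a fitted centre from the outset. They need a separation of order $\sqrt{dM}$, where a preliminary projection can replace $d$ by $K$. We know of no published guarantee for the local minima of \eqref{eq:crit} with $K\geq3$ clusters.

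We answer the question positively when $\gamma>1$, $M$ is large enough and the clusters are separated. Theorems \ref{thm:main} and \ref{thm:ridge} apply to all local minima, and to all approximate second-order stationary points, whose value exceeds that of the uniform classifier by at most one. A descent method started near zero never leaves this level set. (Ge and Ma \cite{GM} use a similar restriction for tensor decompositions.) The theorems are deterministic, so they hold for a sample as well as for a population, and they assume only a tail bound and a moment bound on the noise. When the distances between the centres are comparable, the required separation is $\sqrt K$ times the noise level, up to logarithms. Proposition \ref{prop:lower} shows that this order is optimal for the criterion.

For criteria of likelihood type, it is classical that a class becomes unstable when its covariance exceeds the temperature \cite{RGF}. We start from this idea, but the Hessian of the entropy contains an additional term of indefinite sign. For two classes, that term is responsible for the change of sign of the function $\alpha$ studied in \cite{GSC}. Our main observation is that it almost cancels when the Hessian is summed over the classes. It is then integrated against the squared distance $|x-c_j|^2$ to the class centroids. This distance is the sum of $|x|^2$, which the softmax ignores, and of an affine score, on which the first-order condition applies.

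The results have limits. They require more classes than clusters, they bound the average error by a power of the signal-to-noise ratio, and they do not cover the sparse regime of \cite{GSC}. Spectral and moment algorithms designed for isotropic Gaussian mixtures work at smaller separations \cite{VW,LL}. Our subject is what the entropy criterion itself achieves under local optimization.

\section{Some notations and definitions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random variable and $\TV$ for the total variation distance. The letter $C$ denotes a numerical constant that may change from line to line.

Let $(X,Y)$ have law $P$, where $X\in\R^d$ is square integrable and the hidden label $Y$ belongs to a set with at least two and at most $K$ elements. The law $P$ may be an empirical distribution. Fix distinct \emph{centres} $a_y\in\R^d$ and put $Z=X-a_Y$. The noise $Z$ may depend on $Y$ and need not be centred. Set
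\[
\Delta=\min_{y\neq y'}|a_y-a_{y'}|,\qquad D=\max_{y,y'}|a_y-a_{y'}|,
\]
and let $A\geq1$ bound the norms of the centres. Let $H$ be the span of the differences $a_y-a_{y'}$, let $k\leq\min(K-1,d)$ be its dimension, and let $\Pi$ be the orthogonal projection onto $H$. The \emph{noise level} is any number $\sigma\geq0$ such that
\begin{equation}\label{eq:noise}
\sup_{|u|=1}\PP(|u^tZ|>\sigma)\leq\frac K{M^2}\qquad\text{and}\qquad\E|\Pi Z|^4\leq k^2\sigma^4 .
\end{equation}
For sub-Gaussian noise of scale $s$, one can take $\sigma=Cs\sqrt{\log M}$.

For $M\geq2$ and $\theta=(\beta_j,b_j)_{j\leq M}$, define
\[
p_j(x)=\frac{e^{\beta_j^tx+b_j}}{\sum_ie^{\beta_i^tx+b_i}},\qquad\bar p_j=\E\,p_j(X).
\]
Given $\gamma\geq0$, $R>0$ and $q\geq2$, the \emph{risk} is $F=\cR+\gamma\cB+\cP$, with
\[
\cR(\theta)=\E\Ent(p(X)),\qquad
\cB(\theta)=\sum_j\bar p_j\log(M\bar p_j),\qquad
\cP(\theta)=\frac1M\sum_j\Big(\frac{|\beta_j|}R\Big)^q .
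\]
The three terms are nonnegative and $F(0)=\log M$. For an empirical distribution, $F$ equals \eqref{eq:crit} up to an additive constant. The case $q=2$ is the ridge penalty. For $q$ of order $\log M$, the penalty is a smooth version of the constraint $|\beta_j|\leq R$ used in \cite{GSC}.

\begin{defn}
Put $\tau=\big(4(1+\gamma)^2M^2+MA^2R^2\big)^{-1}$. A parameter $\theta$ is \emph{admissible} if
\[
F(\theta)\leq1+\log M,\qquad|\nabla F(\theta)|\leq\tau,\qquad\nabla^2F(\theta)\succeq-\tau I .
\]
In particular, every local minimum with $F(\theta)\leq F(0)+1$ is admissible.
\end{defn}

Let $J$ be a random class, drawn from $p(X)$ conditionally on $(X,Y)$. The variance of the centres that the classes leave unexplained is
\[
\cV(\theta)=\E\big|a_Y-\E[a_Y\mid J]\big|^2 .
\]
A small value of $\cV$ means that clusters are not merged. The next notion also requires that they are not split.

\begin{defn}
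The parameter $\theta$ \emph{recovers the clusters with error $\varepsilon$} if there is a set $\Omega$ with $P(\Omega)\geq1-\varepsilon$ such that, for all $(x,y),(x',y')\in\Omega$,
\[
\TV(p(x),p(x'))\leq\tfrac14\ \text{ if }y=y',\qquad\TV(p(x),p(x'))\geq\tfrac34\ \text{ if }y\neq y'.
\]
\end{defn}

\section{Local minima of the risk}

Our main result is the following. All proofs are in Section \ref{sec:proofs}.

\begin{thm}\label{thm:main}
Assume that $\gamma>1$, $\rho:=M/(\gamma^2K)\geq4$, $q\geq2\log_2M$ and $50R\sigma\leq1$. Set
\[
\cE=\log(eK)\left[\frac{q(k+q)}{R^2}+\frac{qD}R+D^2\sqrt{\frac{\log(eK)}{(\gamma-1)\log\rho}}\,\right].
\]
Then every admissible $\theta$ satisfies $\cV(\theta)\leq C\cE$ and recovers the clusters with error $C\cE/\Delta^2$.
\end{thm}

Take $R=1/(50\sigma)$ and $q$ of order $\log M$. Up to powers of $\log M$, the first two terms of the error are then
\[
\frac{k\sigma^2+\sigma D}{\Delta^2}.
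\]
The third term is at most $\varepsilon$ as soon as $(\gamma-1)\log\rho\geq C(D/\Delta)^4\varepsilon^{-2}\log^3(eK)$. Thus every fixed $\gamma>1$ can be used, provided that there are enough classes. If instead $\gamma$ is of the order of this lower bound, then $M=\lceil4\gamma^2K\rceil$ classes suffice. Neither the dimension $d$ nor the proportions of the clusters appear, and $K$ is only an upper bound on their number.

The ridge penalty does not bound each weight individually, which costs one more term.

\begin{thm}\label{thm:ridge}
Assume that $q=2$, $\gamma\geq1$, $M\geq4\gamma^2K$ and $R\sigma\leq1$. Then the conclusions of Theorem \ref{thm:main} hold with
\[
\cE=\log(eM)\left[\frac k{R^2}+\frac DR+D^2\sqrt{\big(\gamma^{-1}+R^2\sigma^2\big)\log(eM)}\,\right].
\]
\end{thm}

When $D/\Delta$ is bounded, both theorems, suitably tuned, give a small error once $\Delta^2$ exceeds $K\sigma^2$ by logarithmic factors. No tuning can remove the factor $K$.

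\begin{prop}\label{prop:lower}
Let $M\geq2$, $\gamma>1$, $q\geq2$ and $R>0$ be arbitrary, and let $d=K+M$. Let $a_Y$ be uniform on the $K$ vertices of a centred regular simplex of edge $\Delta$. Let $Z$ be independent of $Y$, centred and Gaussian, with covariance $s^2(I-\Pi)$. If $\Delta^2<2Ks^2$, there is a parameter with $F\leq\log M$, $\nabla F=0$ and $\nabla^2F\succeq0$ for which $p(X)$ is independent of $Y$. If $q=2$, this parameter is a local minimum.
\end{prop}

In this example the clusters are perfectly separated by hyperplanes, so the obstruction comes from the criterion. The next statement accounts for the term $D/R$, the assumption $\gamma>1$ and the restriction on the value of $F$.

\begin{prop}\label{prop:needed}
\begin{enumerate}
\item[(i)] Let $a_1,\dots,a_K$ be equally spaced, in this order, on a line. If $|\beta_j|\leq2R$ for all $j$, then
\[
\frac1{K-1}\sum_{y<K}\TV\big(p(a_y),p(a_{y+1})\big)^2\leq\frac{R\Delta^2}D .
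\]
\item[(ii)] If $\gamma\leq1$, then for every $P$ there is an admissible parameter for which $p(x)$ does not depend on $x$.
\item[(iii)] Let $Z=0$ and let $a_Y$ be uniform on three affinely independent points $a_1,a_2,a_3$. Let $\gamma>1$ and $M\geq3$. For all large $R$, the risk has a local minimum at which $p_1(a_1)\geq0.99$ and $p_1(a_2)\geq0.99$.
\end{enumerate}
\end{prop}

\section{Descent methods on a sample}

We use a classical descent method with a parameter $\Gamma$. If $|\nabla F|>\tau$, move by $-\nabla F/\Gamma$. Otherwise, if $\nabla^2F$ has an eigenvalue below $-\tau$, move by $(\tau/\Gamma)v$, where $v$ is an associated unit eigenvector with $v^t\nabla F\leq0$. Otherwise, stop.

\begin{prop}\label{prop:algo}
Let $P$ be an empirical distribution on points of norm at most $A$. Let $\gamma>1$ and let $q$ be an even integer. There is a number $\Gamma$, polynomial in $M,\gamma,q,A$ and $1/R$, with the following properties.
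\begin{enumerate}
\item[(i)] From every $\theta_0$ with $F(\theta_0)<1+\log M$, for instance $\theta_0=0$, the method above stops at an admissible parameter within $3\Gamma^2\tau^{-3}(1+\log M)$ steps.
\item[(ii)] From Lebesgue-almost every such $\theta_0$, gradient descent with step size $1/\Gamma$ converges to an admissible parameter.
\end{enumerate}
\end{prop}

To turn $\theta$ into a partition we use a greedy rounding, in the spirit of \cite{GMZZ}. Measure the distance between observations by $\TV(p(X_i),p(X_{i'}))$. Among the closed balls of radius $1/4$ centred at the remaining observations, choose one that contains the most of them. Output these observations as a group, remove them, and repeat. The number of \emph{misclassified} points is computed under the best one-to-one matching of groups with clusters, and all points in unmatched groups count as errors.

\begin{cor}\label{cor:sample}
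There are numerical constants $C_0,C_1$ such that the following holds. Let $(X_i,Y_i)_{i\leq n}$ be independent copies of $(X,Y)$, where $\PP(|u^tZ|>t)\leq2e^{-t^2/(2s^2)}$ for all $t>0$ and all unit vectors $u$. Fix $\varepsilon\in(0,1)$ and take
\[
\gamma\geq C_0\frac{D^4\log^3(eK)}{\Delta^4\varepsilon^2},\qquad M=\lceil4\gamma^2K\rceil,\qquad q=2\lceil\log_2M\rceil,\qquad R=\frac1{C_0s\sqrt{\log M}}.
\]
Assume that
\[
n\geq C_1\gamma^4Kd\log M\qquad\text{and}\qquad\varepsilon\Delta^2\geq C_1(ks^2+sD)\log^4M .
\]
Then, with probability at least $1-2/n$, the rounding of every admissible parameter of the empirical risk misclassifies at most $\varepsilon n$ points.
\end{cor}

This applies to the output of both methods in Proposition \ref{prop:algo}. The tuning uses only upper bounds on $K$, $s$, $D/\Delta$ and the norms of the points and centres. For fixed $\varepsilon$ and $D/\Delta$, it uses $K$ classes, $dK$ observations and a separation $s\sqrt K$, all up to powers of $\log K$.

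\section{Proofs}\label{sec:proofs}

For a family of functions $(f_j)_{j\leq M}$, we write $f$ for the random variable $f_J(X)$. We also write $p_J$ for $p_J(X)$. Define
\[
\iota_j(x)=\log\frac{p_j(x)}{\bar p_j},\qquad\ell_j=\iota_j-(\gamma-1)\log\bar p_j,\qquad r_j=\ell_j-\sum_ip_i\ell_i ,
\]
so that $\E[r\mid X]=0$. For a set $G$ of classes, put
\[
\delta(G)=\PP(J\notin G),\qquad\omega(G)=\E[p_J\1_{J\in G}].
\]
Finally, let $S=\{j:25\sigma|\beta_j|\leq1\}$, and let $\cT$ be the event that $|\beta_j^tZ|\leq1/25$ for all $j\in S$. By \eqref{eq:noise} and a union bound,
\begin{equation}\label{eq:T}
\PP(\cT^c)\leq K/M .
\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\cP\leq1+\log M\leq M$, we have $(|\beta_j|/R)^q\leq M^2\leq2^q$. Hence $|\beta_j|\leq2R$, and $S$ contains all the classes. Lemma \ref{lem:spread} gives $\|\iota\|\leq\log K+6$. As $\E\iota=\log M-\cB-\cR$,
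\[
(\gamma-1)\cB+\cP=F-\log M+\E\iota\leq\log K+7 .
\]
Let $G=\{j:M\bar p_j\leq\sqrt\rho\}$. By Lemmas \ref{lem:heavy} and \ref{lem:spread},
\[
\delta(G)\leq\frac{8\cB}{\log\rho}\leq\frac{C\log(eK)}{(\gamma-1)\log\rho},\qquad
\max\Big(\omega(G),\frac KM\Big)\leq\frac2{\gamma^2\sqrt\rho}\leq\min\Big(\frac1{\gamma^2},\frac2{(\gamma-1)\log\rho}\Big).
\]
Lemma \ref{lem:key} therefore applies with $L\leq C\log(eK)$. Since $\sigma\leq1/R$, it gives $\cV\leq C\cE$. The last display also shows that $\delta(G)\leq\sqrt{\delta(G)}$ and $K/M\leq\sqrt{K/M}$ are at most $C\cE/D^2\leq C\cE/\Delta^2$. Lemma \ref{lem:recover} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ridge}]
Here $\gamma\cB+\cP\leq\log(eM)$, and $\|\iota\|\leq\log M+6$ by Lemma \ref{lem:spread}. At most $625R^2\sigma^2M\cP$ classes lie outside $S$. For $G=\{j\in S:M\bar p_j\leq2\}$, Lemmas \ref{lem:heavy} and \ref{lem:spread} give
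\[
\delta(G)\leq\frac{4\cB}{\log2}+1250R^2\sigma^2\cP\leq C(\gamma^{-1}+R^2\sigma^2)\log(eM),\qquad\omega(G)\leq\frac{4K}M\leq\frac1{\gamma^2}.
\]
Apply Lemmas \ref{lem:key} and \ref{lem:recover} as before, now with $L\leq C\log(eM)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\Theta_0$ be the space of parameters whose weights all lie in $H^\perp$. On $\Theta_0$, the vector $p(X)$ depends only on $Z$.

We first check that $F$ attains its minimum on $\Theta_0$. Along a minimizing sequence the weights are bounded, and we may impose $\max_jb_j=0$. The risk extends continuously to intercepts in $[-\infty,0]$, so the extension has a minimizer. Suppose that $b_j=-\infty$ there, and replace $b_j$ by $\log\eta$. As $\eta\to0$, class $j$ has mass $c\eta+O(\eta^2)$ for some $c>0$. Since $Z$ has all exponential moments, $\cR$ increases by $c\eta\log(1/\eta)+O(\eta)$, and $\cB$ decreases by a quantity of the same form. Because $\gamma>1$, this contradicts minimality. Hence there is a minimizer $\theta\in\Theta_0$, and $F(\theta)\leq F(0)$.

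At $\theta$, put $\lambda_j=q|\beta_j|^{q-2}/(MR^q)$ and $Q(u)=\E[(1+r)(u_J-\sum_ip_iu_i)^2]$ for $u\in\R^M$. Since $\dim H^\perp=M+1$, some unit vector $e'\in H^\perp$ is orthogonal to all the weights. The variable $Z^te'$ is centred and independent of $(p(X),J)$. Lemma \ref{lem:deriv} in the direction $(u_je',0)_j$, together with minimality, gives
\[
s^2Q(u)\leq\sum_j\lambda_ju_j^2 .
\]
Now consider a direction $(v_j,0)_j$ with all $v_j\in H$. On $\Theta_0$, the vector $a_Y$ is centred and independent of $(Z,J)$, so the first derivative in this direction vanishes throughout $\Theta_0$. Thus $\nabla F(\theta)=0$, and the mixed second derivatives between $\Theta_0$ and such directions are zero. The covariance of $a_Y$ is $\frac{\Delta^2}{2K}\Pi$. If $e$ runs over an orthonormal basis of $H$, the second derivative at $\theta$ is therefore
\[
\sum_j\lambda_j|v_j|^2-\frac{\Delta^2}{2K}\sum_eQ\big((e^tv_j)_j\big)\geq\Big(1-\frac{\Delta^2}{2Ks^2}\Big)\sum_j\lambda_j|v_j|^2 .
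\]
This proves $\nabla^2F(\theta)\succeq0$. If $q=2$, the last form is positive definite. Near $\theta$, Taylor's formula in these directions then gives $F(\theta'+v)\geq F(\theta')\geq F(\theta)$ for $\theta'\in\Theta_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:needed}]
(i) Put $\bar\beta(x)=\sum_jp_j(x)\beta_j$. The sum of the two Kullback--Leibler divergences between $p(x)$ and $p(x')$ equals $(x-x')^t(\bar\beta(x)-\bar\beta(x'))$. By Pinsker's inequality it is at least $4\TV(p(x),p(x'))^2$. Along the centres these quantities telescope to at most $4R\Delta$. Divide by $K-1=D/\Delta$.

(ii) Take zero weights and $b=(t,0,\dots,0)$. Then $F=(1-\gamma)\Ent(p)+\gamma\log M\leq\log M$. By Lemma \ref{lem:deriv}, the first two derivatives of $\cR+\gamma\cB$ tend to zero as $t\to\infty$. Moreover $\nabla\cP=0$ and $\nabla^2\cP\succeq0$.

(iii) The quantity $\cR+\gamma\cB$ is a continuous function $f$ of the stochastic matrix $N=(p_j(a_y))_{y,j}$. By affine independence, every positive stochastic matrix is attained. Let $N^*$ send the first two clusters to class $1$, and the third cluster uniformly to the other classes.

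We claim that $N^*$ is a strict local minimum of $f$. Let $N$ be close to $N^*$, let $\eta$ be the sum of its entries outside the support of $N^*$, and let $N'$ be obtained by deleting these entries and renormalizing the rows. Since $\cB$ is Lipschitz near $N^*$,
\[
f(N)\geq f(N')+\tfrac13\eta\log(1/\eta)-O(\eta).
\]
Furthermore $f(N')$ equals a constant minus $(\gamma-1)/3$ times the entropy of the third row of $N'$. This proves the claim.

Choose a small closed neighbourhood $\mathcal U$ of $N^*$, and $c>0$ such that $f\geq f(N^*)+3c$ on its relative boundary. Choose $\theta_0$ whose matrix lies in $\mathcal U$ and has $f\leq f(N^*)+c$. For large $R$ we have $\cP(\theta_0)\leq c$. The parameters with $N\in\mathcal U$, $\sum_jb_j=0$ and $F\leq F(\theta_0)$ form a compact set, because their weights are bounded and their class masses are bounded below. The matrix of a minimizer of $F$ on this set is not on the boundary of $\mathcal U$, so that minimizer is a local minimum of $F$.
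\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:algo}]
Along a unit direction, the derivatives of $p_j(x)$ of orders one to three are at most $CA^3p_j(x)$ in absolute value, and the same holds for $\bar p_j$. The corresponding derivatives of $\cR+\gamma\cB$ are thus at most $C\gamma A^3\log(eM)$ everywhere. Let $\Theta=\{F<1+\log M\}$. Within distance $R/q$ of $\Theta$ we have $\max(1,|\beta_j|/R)^q\leq eM^2$. Hence the first three derivatives of $F$ are bounded there by some $\Gamma_0\geq1$, polynomial in the stated parameters. Take $\Gamma=2\Gamma_0(1+q/R)$, so that all steps have length at most $R/q$.

(i) By Taylor's formula, a gradient step decreases $F$ by at least $|\nabla F|^2/(2\Gamma)$. A step along an eigenvector decreases it by at least $\tau^3/(2\Gamma^2)-\tau^3/(6\Gamma^2)$. The bound follows from $F\geq0$.

(ii) The iterates stay in $\Theta$, so their weights are bounded. Consequently $\log p_j(x)$ and $\log\bar p_j$ stay within a fixed distance of $b_j-\log\sum_ie^{b_i}$, and $|\iota_j(x)|\leq c$ on the sample, for some constant $c$. It follows that
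\[
r_j(x)\geq-2c+(\gamma-1)\big(\log(1/\bar p_j)-\log M-c\big).
\]
So $\partial F/\partial b_j=-\E[p_jr_j]$ is negative whenever $b_j$ is far enough below the mean of the intercepts. This mean is preserved by the iteration and the steps are bounded. The intercepts are therefore bounded below, and hence bounded.

A bounded gradient sequence of a real analytic function, with the decrease obtained in (i), converges to a stationary point \cite{AMA}. The iteration maps the open set $\Theta$ into itself and has an invertible Jacobian. For such a map, the initial points that converge to a fixed point with an eigenvalue of modulus larger than one form a null set \cite{Lee}. Outside this set, the limit has $\nabla^2F\succeq0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
By Lemma \ref{lem:vc}, with probability at least $1-2/n$ the empirical distribution satisfies \eqref{eq:noise} with $\sigma=Cs\sqrt{\log M}$. For $C_0$ large, Theorem \ref{thm:main} applies and
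\[
\cE\leq CC_0^2(ks^2+sD)\log^4M+CC_0^{-1/2}\varepsilon\Delta^2 .
\]
Choosing first $C_0$ and then $C_1$ large, every admissible parameter recovers the clusters with error $\varepsilon/2$.

Let $\Omega_y$ be the set of observations of cluster $y$ that lie in $\Omega$. A ball of radius $1/4$ meets at most one of these sets. Match each nonempty $\Omega_y$ with the first group that meets it. When this group was chosen, all of $\Omega_y$ remained and was contained in a competing ball, so the group has at least as many points as $\Omega_y$. The number of points of $\Omega_y$ that it misses is thus at most the number of points outside $\Omega$ that it contains. The groups are disjoint, so at most $2(\varepsilon/2)n$ points are misclassified.
\end{proof}

\subsection{Auxiliary results}

A direction $(v_j,u_j)_j$ in the parameter space is identified with the affine scores $h_j(x)=v_j^tx+u_j$.

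\begin{lem}\label{lem:deriv}
Put $g_j=h_j-\sum_ip_ih_i$. The first and second derivatives of $\cR+\gamma\cB$ in the direction $h$ are
\[
-\E[rh]\qquad\text{and}\qquad-\E\big[(1+r)g^2\big]+\gamma\,\E\big[(\E[g\mid J])^2\big].
\]
\end{lem}

\begin{proof}
We have $\dot p_j=p_jg_j$ and $\ddot p_j=p_j(g_j^2-\sum_ip_ig_i^2)$. Both sum to zero over $j$. Since $\ell_j=\log p_j-\gamma\log\bar p_j$, the two derivatives are
\[
-\E\sum_j\dot p_j\ell_j\qquad\text{and}\qquad-\E\sum_j\ddot p_j\ell_j-\E\sum_j\frac{\dot p_j^2}{p_j}+\gamma\sum_j\frac{(\E\dot p_j)^2}{\bar p_j}.
\]
Replace $\ell_j$ by $r_j$ and use $\E[r\mid X]=0$. Differentiation under the expectation is justified because $\sum_jp_j|\log p_j|\leq\log M$ and $\E|X|^2<\infty$.
\end{proof}

\begin{lem}\label{lem:r}
If $\theta$ is admissible, then $\|r\|\leq1+\|\iota\|$.
\end{lem}

\begin{proof}
The intercepts are not penalized, so $|\E[r\1_{J=j}]|\leq\tau$ by Lemma \ref{lem:deriv}. This quantity is also at most $\bar p_j^{1/2}\|r\|$, and hence at most $\tau^{1/2}\bar p_j^{1/4}\|r\|^{1/2}$. Since $t^{1/4}|\log t|\leq2$ on $(0,1]$ and $2(1+\gamma)M\tau^{1/2}\leq1$,
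\[
\|r\|^2=\E[r\ell]=\E[r\iota]-(\gamma-1)\sum_j\E[r\1_{J=j}]\log\bar p_j\leq\|r\|\,\|\iota\|+\|r\|^{1/2}.
\]
If $\|r\|\geq1$, divide by $\|r\|$. Otherwise there is nothing to prove.
\end{proof}

The next lemma contains the cancellation described in the introduction.

\begin{lem}\label{lem:key}
Let $\gamma\geq1$, let $\theta$ be admissible, and let $G$ satisfy $\omega(G)\leq\gamma^{-2}$. Put $L=1+\|\iota\|+\cP$. Then
\[
\cV\leq CL\left[\frac{q(k+q)}{R^2}+\frac{qD}R+k\sigma^2+D^2\Big(\sqrt{\delta(G)}+\sqrt{\omega(G)}\Big)\right].
\]
\end{lem}

\begin{proof}
\emph{Step 1: centroids.} Fix one centre $a_*$ and write $\tilde x=\Pi(x-a_*)$. Put
\[
m_j=\E[a_Y\mid J=j],\qquad\zeta_j=\E[\Pi Z\mid J=j],\qquad G'=\{j\in G:|\zeta_j|\leq D\}.
\]
By the inequalities of Markov and Jensen, $\PP(|\zeta_J|>D)\leq k^2\sigma^4/D^4$. Hence
\begin{equation}\label{eq:Gprime}
D^2\sqrt{\delta(G')}\leq D^2\sqrt{\delta(G)}+k\sigma^2 .
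\end{equation}
Define $c_j=m_j-a_*+\zeta_j\1_{j\in G'}$ and $\xi_j(x)=|\tilde x-c_j|^2$. Then $c_j\in H$ and $|c_j|\leq2D$ for all $j$, while $c_j=\E[\tilde X\mid J=j]$ for $j\in G'$. Since $\tilde X=a_Y-a_*+\Pi Z$,
\begin{equation}\label{eq:xi}
\xi\leq8D^2+2|\Pi Z|^2,\qquad\cV\leq\E|a_Y-a_*-c_J|^2\leq2\E\xi+2k\sigma^2 .
\end{equation}
We shall bound the three terms of
\begin{equation}\label{eq:split}
\E\xi=-\E[r\xi]+\E[(1+r)\xi\1_{J\in G'}]+\E[(1+r)\xi\1_{J\notin G'}].
\end{equation}
Note that $\|r\|\leq L$ by Lemma \ref{lem:r}, and that $M^{-1}\sum_j(|\beta_j|/R)^{q'}\leq1+\cP\leq L$ for $0\leq q'\leq q$.

\emph{Step 2: the first-order condition.} We have $\xi_j(x)=|\tilde x|^2+h_j(x)$, where
\[
h_j(x)=|c_j|^2-2c_j^t(x-a_*)
\]
is affine. Since $\E[r\mid X]=0$, it follows that $\E[r\xi]=\E[rh]$. The direction $h$ has weights $-2c_j$ and norm at most $C\sqrt MA^2$. By Lemma \ref{lem:deriv} and $|\nabla F|\leq\tau$,
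\begin{equation}\label{eq:first}
|\E[r\xi]|\leq4D\sum_j\frac{q|\beta_j|^{q-1}}{MR^q}+C\tau\sqrt MA^2\leq\frac{4qLD}R+\frac C{R^2}.
\end{equation}

\emph{Step 3: the second-order condition.} For $j\in G'$ and $e$ in an orthonormal basis of $H$, consider the direction $h_i(x)=\1_{i=j}\,e^t(\tilde x-c_j)$. Its squared norm is at most $CA^2$, and
\[
g=(\1_{J=j}-p_j(X))\,e^t(\tilde X-c_j),\qquad\sum_eg^2=\big((1-2p_j(X))\1_{J=j}+p_j(X)^2\big)\xi_j(X).
\]
Put $U=p_J\1_{J\in G'}$, so that $\E\sum_{j\in G'}p_j(X)^2\xi_j(X)=\E[U\xi]$. Using $\E[r\mid X]=0$ again,
\[
\sum_{j,e}\E[(1+r)g^2]=\E[(1+r)\xi\1_{J\in G'}]-\E[(1+2r)U\xi].
\]
The choice of $c_j$ gives $\E[h\mid J]=0$. By Jensen's inequality,
\[
\sum_{j,e}\E\big[(\E[g\mid J])^2\big]\leq\sum_{j,e}\E[(g-h)^2]=\E[U\xi].
\]
The second derivatives of the penalty in these directions add up to at most
\[
\sum_j\frac{q(k+q-2)|\beta_j|^{q-2}}{MR^q}\leq\frac{q(k+q)L}{R^2}.
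\]
The second derivatives of $F$ add up to at least $-C\tau MkA^2\geq-Ck/R^2$. Lemma \ref{lem:deriv} thus yields
\begin{equation}\label{eq:second}
\E[(1+r)\xi\1_{J\in G'}]\leq\frac{Cq(k+q)L}{R^2}+(1+\gamma)\E[U\xi]+2\E[rU\xi].
\end{equation}

\emph{Step 4: remainders.} Write $\omega=\omega(G)$, so that $\E U^2\leq\E U\leq\omega$ and $\gamma\sqrt\omega\leq1$. By \eqref{eq:xi}, \eqref{eq:noise} and the Cauchy--Schwarz inequality,
\begin{align*}
(1+\gamma)\E[U\xi]&\leq2\gamma\big(8D^2\omega+2k\sigma^2\sqrt\omega\big)\leq16D^2\sqrt\omega+4k\sigma^2,\\
\E[rU\xi]&\leq L\big(8D^2\sqrt\omega+2k\sigma^2\big),\\
\E[(1+r)\xi\1_{J\notin G'}]&\leq2L\big(8D^2\sqrt{\delta(G')}+2k\sigma^2\big).
\end{align*}
Insert these bounds, \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:split}. The result follows from \eqref{eq:Gprime} and \eqref{eq:xi}.
\end{proof}

The next two lemmas express that classes with small weights can hardly distinguish two points of the same cluster. For a nonempty $G\subset S$, write $p_G=\sum_{j\in G}p_j$. If $(x,y)$ and $(x',y)$ both belong to $\cT$, then $|\beta_j^t(x-x')|\leq2/25$ for $j\in G$. Therefore
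\begin{equation}\label{eq:ratio}
\frac{p_j(x)}{p_G(x)}\leq e^{4/25}\frac{p_j(x')}{p_G(x')}\leq\frac65\,\frac{p_j(x')}{p_G(x')}\qquad(j\in G).
\end{equation}

\begin{lem}\label{lem:spread}
If $G\subset S$, $t\geq2$ and $M\bar p_j\leq t$ on $G$, then $\omega(G)\leq2tK/M$. Moreover $\|\iota\|\leq\log M+6$, and $\|\iota\|\leq\log K+6$ if $S$ contains all the classes.
\end{lem}

\begin{proof}
Put $\nu_y=\PP(\cT,\,Y=y,\,J\in S)$. For $j\in S$ and $(x,y),(x',y)\in\cT$, \eqref{eq:ratio} gives $p_j(x)p_S(x')\leq\frac65p_j(x')$. Integrating in $x'$ over $\cT\cap\{Y=y\}$, we get $p_j(x)\nu_y\leq\frac65\bar p_j$. Thus $e^\iota\leq6/(5\nu_y)$ on the event that defines $\nu_y$. Summing over $y$,
\[
\E[e^\iota\1_{\cT}\1_{J\in S}]\leq\tfrac65K .
\]
As $p_J=\bar p_Je^\iota$, this and \eqref{eq:T} give $\omega(G)\leq\frac65tK/M+K/M\leq2tK/M$.

Next, $\E e^{-\iota}=1$ and $\E e^\iota=\sum_j\E[p_j(X)^2]/\bar p_j\leq M$. Hence $\E e^{|\iota|/2}\leq4\sqrt M$. If $S$ contains all the classes, split according to $\cT$ and use the Cauchy--Schwarz inequality:
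\[
\E e^{|\iota|/2}\leq1+\sqrt{6K/5}+\sqrt{M\,\PP(\cT^c)}\leq4\sqrt K .
\]
Finally, $\E e^{|\iota|/2}\leq c$ implies $\PP(|\iota|>2\log c+u)\leq e^{-u/2}$ for $u>0$, and so $\|\iota\|\leq2\log c+\sqrt8$.
\end{proof}

\begin{lem}\label{lem:recover}
For every $G\subset S$, the parameter $\theta$ recovers the clusters with error $K/M+10\,\delta(G)+40\,\cV/\Delta^2$.
\end{lem}

\begin{proof}
Assign each $j\in G$ to a centre closest to $m_j=\E[a_Y\mid J=j]$. This splits $G$ into disjoint sets $G_y$. If $J\in G\setminus G_Y$, then $|a_Y-m_J|\geq\Delta/2$. Hence $\PP(J\notin G_Y)\leq\delta(G)+4\cV/\Delta^2$. Let
\[
\Omega=\cT\cap\{(x,y):p_{G_y}(x)\geq9/10\}.
\]
By Markov's inequality and \eqref{eq:T}, $\Omega$ has the required probability. Take $(x,y),(x',y')\in\Omega$. If $y\neq y'$, then $\TV(p(x),p(x'))\geq p_{G_y}(x)-p_{G_y}(x')\geq4/5$. If $y=y'$, then \eqref{eq:ratio}, applied to $G_y$, gives
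\[
1-\TV(p(x),p(x'))=\sum_j\min(p_j(x),p_j(x'))\geq\frac9{10}\cdot\frac56=\frac34 .\qedhere
\]
\end{proof}

\subsection{Some further technical lemmas}

\begin{lem}\label{lem:heavy}
For $t\geq2$, we have $\PP(M\bar p_J>t)\leq4\cB/\log t$.
\end{lem}

\begin{proof}
We have $\cB=M^{-1}\sum_j\varphi(M\bar p_j)$, where $\varphi(u)=u\log u-u+1\geq0$. The function $\frac34\log u-1+1/u$ is positive at $u=2$ and increasing on $[2,\infty)$. Thus $\varphi(u)\geq\frac14u\log t$ for $u\geq t$. Sum over the classes with $M\bar p_j>t$.
\end{proof}

\begin{lem}\label{lem:vc}
Under the assumptions of Corollary \ref{cor:sample}, with $C_1$ large enough, the empirical distribution $P_n$ satisfies \eqref{eq:noise} with $\sigma=Cs\sqrt{\log M}$, with probability at least $1-2/n$.
\end{lem}

\begin{proof}
Put $\eta=K/M^2$. For $C$ large, each set $B_u=\{|u^tZ|>\sigma\}$ with $|u|=1$ has probability at most $\eta/4$. These sets are unions of two half-spaces, so their shatter coefficient satisfies $\log\mathbb S(2n)\leq Cd\log(en/d)$. The relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL} implies that, with probability at least $1-1/n$,
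\[
P_n(B_u)\leq2P(B_u)+\frac{4\log\mathbb S(2n)+4\log(4n)}n\qquad\text{for all }u .
\]
The right-hand side is at most $\eta$ once $n\geq Cd\eta^{-1}\log M$. This holds because $\eta^{-1}\leq25\gamma^4K$.

By Minkowski's inequality over an orthonormal basis of $H$, we have $\E|\Pi Z|^8\leq Ck^4s^8$. Chebyshev's inequality then gives $P_n|\Pi Z|^4\leq Ck^2s^4$ with probability at least $1-1/n$.
\end{proof}

\end{document}
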